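# Sampling Doubly Intractable Posteriors with a Sublinear Number of Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the likelihood of an exponential family has an unknown normalizing function, Bayesian inference relies on simulating data sets from the model. Each simulation gives a gradient of the log-posterior whose noise has norm of order $\sqrt d$, where $d$ is the number of parameters. To our knowledge, all existing guarantees require at least order $d$ simulations per posterior draw. This paper gives a single-loop sampler that uses two simulations per iteration and never averages them. If the Fisher information is bounded and the posterior is well conditioned, it reaches total variation error $\epsilon$ with $\widetilde O(d^{1/3}\epsilon^{-2/3})$ simulations. This covers discrete models and assumes no bound on third derivatives. Under a transport inequality for the model and a mild condition on the prior, the same sampler needs $\widetilde O(d^{1/4}\epsilon^{-1/2})$ simulations. Adding a rejection step gives $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ under the original assumptions. By contrast, the exchange algorithm has relaxation time $\Omega(d)$ on a Gaussian model, whatever its proposal density.

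## 1 Introduction

Markov chain Monte Carlo methods normally require the target density up to a constant. For Markov random fields, energy-based models and truncated observations, even this is unavailable, because the likelihood contains an integral that depends on the parameter.

We study this situation for exponential families. The sufficient statistic $x\in\mathbb R^d$ of a data set has law $p_\theta$, its observed value is $y$, and the prior is proportional to $e^{-V}$:

$$p_\theta(dx)=e^{\langle\theta,x\rangle-A(\theta)}\nu(dx),\qquad A(\theta)=\log\int e^{\langle\theta,x\rangle}\nu(dx)\qquad\text{(model)}\tag{1a}$$

$$\pi(\theta)\propto e^{-F(\theta)},\qquad F(\theta)=V(\theta)+A(\theta)-\langle\theta,y\rangle\qquad\text{(posterior)}\tag{1b}$$

The function $V$ is known, but $A$ and its derivatives cannot be evaluated. Such a posterior is called *doubly intractable*. A sampler may choose any $\theta$ and draw $x\sim p_\theta$. We call this one *simulation*. It usually requires a Markov chain of its own, so we measure cost by the number of simulations.

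Since $\mathbb E_{p_\theta}x=\nabla A(\theta)$, a natural method alternates a simulation with a Langevin step:

$$x^k\sim p_{\theta^k},\qquad \theta^{k+1}=\theta^k-h\big(\nabla V(\theta^k)+x^k-y\big)+\sqrt{2h}\,z^k,\qquad z^k\sim N(0,I).\tag{2}$$

The difficulty is that the noise in $x^k$ is as large as the gradient itself. Its covariance is the Fisher information, whose trace is of order $d$.

Existing methods handle this noise in three ways. Auxiliary-variable methods put the simulation into a Metropolis ratio [1, 2]. Noisy methods reduce the noise by averaging or by small steps [3, 4, 5]. High-accuracy stochastic-gradient methods remove the bias by rejection [6]. The known costs are at least linear in $d$ in each case.

The **main goal** of this paper is to decide whether a posterior draw can cost fewer simulations than there are parameters, by a polynomial factor. Point estimation cannot. If $\nu=N(b,I)$ with $b$ unknown, each simulation is one observation of $N(b,I)$, and locating the posterior mode within distance $O(1)$ takes $\Omega(d)$ of them.

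### 1.1 Main results

- **C1)** We introduce the simulate-and-shift (SAS) sampler. Conditionally on its simulations, each iteration is an *exact* step of the proximal sampler for a slightly translated posterior.
- **C2)** We show that the centered part of this translation acts only at second order. This gives $\widetilde O(d^{1/3}\epsilon^{-2/3})$ simulations under bounded Fisher information (Theorem 1).
- **C3)** We obtain $\widetilde O(d^{1/4}\epsilon^{-1/2})$ under a transport inequality (Theorem 2) and $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ with a rejection step (Theorem 3). We apply the results to Ising and truncated Gaussian models.

### 1.2 Other related works

| Method | Simulations per posterior draw |
|---|---|
| Exchange algorithm [2] | relaxation time $\Omega(d)$ (Proposition 1) |
| Stochastic-gradient Langevin [4, 5] | $\widetilde O(d\,\epsilon^{-2})$ |
| High-accuracy stochastic-gradient sampler [6] | $d\,\mathrm{polylog}(d/\epsilon)$ |
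| **SAS** | $\widetilde O(d^{1/3}\epsilon^{-2/3})$ |
| **SAS under Assumption 4** | $\widetilde O(d^{1/4}\epsilon^{-1/2})$ |
| **SAS with rejection** | $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ |

*Table 1. Costs at constant condition number. The results of [4, 5, 6] are specialized to gradient noise of total variance $d$. The bound of [4] is in Wasserstein distance.*

**Doubly intractable posteriors.** Exact auxiliary-variable chains were introduced in [1, 2], and perturbation bounds for inexact chains appear in [3]; see [7] for a survey. A recent stochastic mirror Langevin method, applied to a doubly intractable problem, has error $O(T^{-1/2})$ after $T$ steps [8]. Our shift resembles regression adjustment in approximate Bayesian computation [9], which moves a parameter to account for the gap between simulated and observed data.

**Sampling with stochastic gradients.** The guarantees in [4, 5, 6] contain a term proportional to the total variance of the gradient. Tight bounds in fixed dimension are studied in [10]. Das, Nagaraj and Raj [11] use the fact that injected Gaussian noise hides centered gradient noise to first order, which also underlies our Lemma 3. The bouncy particle sampler remains exact with unbiased gradients [12], and its relaxation time with exact gradients scales as $\sqrt d$ [13]. A warm-start analogue of Theorem 3 may be possible by that route, but we know of no proof.

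**Proximal sampling.** We use the proximal sampler of Lee, Shen and Tian [14] and its convergence theorem from [15]. Approximate rejection with two independent proposals appears in [16, 17], and [17] obtains $\sqrt d$ complexity when the potential can be evaluated exactly. The exponents in Theorem 1 are those of the randomized midpoint method [18], which uses exact gradients.

**Organization.** Section 2 presents the sampler and its analysis. Section 3 gives the two refinements, and Section 4 gives applications. Full proofs are in the appendices.

## 2 Analysis of the Simulate-and-Shift Sampler

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The density of $N(0,tI)$ is $\varphi_t$. The relative Fisher information is $\mathrm{FI}(\mu\|\rho)=\mathbb E_\mu|\nabla\log(\mu/\rho)|^2$. A random vector $r$ is *$\sigma^2$-subgaussian* if $\mathbb Ee^{\langle u,r\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$; in particular, it is centered. The symbol $\lesssim$ hides absolute constants.

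**Assumption 1 (Bounded Fisher information and smooth prior).** The function $A$ is finite on $\mathbb R^d$ and $V$ is $C^2$. For all $\theta$, $\nabla^2A(\theta)=\mathrm{Cov}_{p_\theta}(x)\preceq L_AI$ and $\|\nabla^2V(\theta)\|\le L_V$. Fix $L\ge L_A+L_V$.

**Assumption 2 (Log-Sobolev inequality).** For some $0<\alpha\le L$ and all $\mu$, $\mathrm{KL}(\mu\|\pi)\le\mathrm{FI}(\mu\|\pi)/(2\alpha)$.

Assumption 2 holds if $F$ is $\alpha$-strongly convex. The condition number is $\kappa=L/\alpha$.

**Assumption 3 (Initialization).** The law of $\theta^0$ has density at most $e^D$ with respect to $\pi$, where $D\ge d$.

Replacing $\theta$ by $\sqrt L\,\theta$ and $x$ by $(x-y)/\sqrt L$, **we assume from now on that $L=1$ and $y=0$**. Then $F=V+A$, the maps $\nabla V,\nabla A,\nabla F$ are 1-Lipschitz, and $\alpha=1/\kappa$. Throughout,

$$0<\epsilon\le\tfrac12,\qquad \Lambda=\log(2\kappa D/\epsilon^2).$$

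We first record the limitation of the standard method. The exchange algorithm proposes $\theta'$ from a density $q(\theta,\cdot)$, simulates $x\sim p_{\theta'}$, and accepts with probability

$$\min\Big\{1,\ \frac{q(\theta',\theta)}{q(\theta,\theta')}\,e^{V(\theta)-V(\theta')-\langle\theta'-\theta,x\rangle}\Big\}.$$

**Proposition 1.** *Let $p_\theta=N(\theta,I)$ and $V=0$, so that $\kappa=1$. For every proposal density $q$, the exchange algorithm has spectral gap at most $3/(2d)$.*

Our reference chain is the proximal sampler. For $0<t\le1/2$, define

$$e^{-F_t}=e^{-F}*\varphi_t,\qquad R_t(v)(d\theta)=\varphi_t(\theta-v)\,e^{F_t(v)-F(\theta)}\,d\theta .\tag{3}$$

The *ideal chain* alternates $c^k\sim N(\theta^{k-1},hI)$ and $\theta^k\sim R_h(c^k)$. It leaves $\pi$ invariant, but its second step involves $A$.

### 2.2 Main results: A sublinear simulation count

SAS replaces $A$ by a simulated linearization. It then corrects the result with a second simulation.

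> **Algorithm 1 (SAS).** For $k=1,\dots,N$, draw $c\sim N(\theta^{k-1},hI)$ and do the following.
>
> 1. Simulate $x_0\sim p_c$.
> 2. Draw $\tilde\theta$ from the density proportional to $\exp\big(-V(\tilde\theta)-\langle x_0,\tilde\theta\rangle-|\tilde\theta-c|^2/(2h)\big)$.
> 3. Simulate $x_1\sim p_{\tilde\theta}$.
> 4. Set $s=h(x_1-x_0)$ and $\theta^k=\tilde\theta-s$.

Step 2 uses no simulation. It is a Gaussian draw for a Gaussian prior, and $d$ one-dimensional draws for a product prior. In general it is a draw from an explicit strongly log-concave density with condition number at most $(1+h)/(1-h)$.

**Comparison with existing methods.** Update (2) treats the simulation only as a noisy gradient. SAS also uses the fact that its likelihood contains the factor $e^{-A(\tilde\theta)}$, which is exactly the factor missing from Step 2.

**Theorem 1 (Bounded Fisher information).** *There is an absolute constant $a>0$ with the following property. Under Assumptions 1–3, choose*

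$$h=a\Big(\frac{\epsilon^2}{\kappa D\Lambda}\Big)^{1/3},\qquad N=\Big\lceil\frac{\kappa\Lambda}{h}\Big\rceil .$$

*Then Algorithm 1 satisfies $\mathrm{TV}(\mathrm{law}(\theta^N),\pi)\le\epsilon$, and its number of simulations is*

$$2N=O\big((\kappa\Lambda)^{4/3}D^{1/3}\epsilon^{-2/3}\big).$$

For strongly log-concave posteriors, $D=\widetilde O(d)$ is cheap to obtain.

**Proposition 2.** *Suppose Assumption 1 holds, $F$ is $\alpha$-strongly convex, and we know a point $u_0$ with $F(u_0)-\min F\le\Delta$. With $O(\kappa^2\log(2+\Delta))$ simulations, one can produce $\theta^0$ whose law is within total variation $\epsilon$ of a law satisfying Assumption 3 with $D=O(d\log(2\kappa)+\log(1/\epsilon))$.*

**Discussion of Theorem 1.** For such posteriors, the total cost from an arbitrary point is $\widetilde O(\kappa^{4/3}d^{1/3}\epsilon^{-2/3}+\kappa^2)$. Exact draws are not required. If Steps 1–3 are each carried out within total variation $\epsilon/(3N)$, a coupling shows that the final error grows by at most $\epsilon$.

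### 2.3 Proof sketch

Fix $h\le1/20$ and a center $c$, and put $G=|\nabla F(c)|$. Let $\theta=\tilde\theta-s$ be the result of Steps 1–4. The first lemma is an application of Bayes' rule.

**Lemma 1 (Exactness up to translation).** *Given $(x_0,x_1)$, the variable $\tilde\theta$ has law $R_h(c+s)$. Hence $\theta$ has conditional density*

$$\rho_s(\theta)\propto\exp\big(-F(\theta+s)-|\theta-c|^2/(2h)\big).\tag{4}$$

Since $\rho_0=R_h(c)$ is the ideal step, all the error comes from $s$.

**Lemma 2 (Size of the translation).** *We have $s=h\xi+hb$, where $\xi$ and $b$ are functions of $(x_0,x_1)$ and $\xi$ is 3-subgaussian. Moreover,*

$$\mathbb E|b|^2\le\mathbb E|\tilde\theta-c|^2\le5hd+8h^2G^2,\qquad \mathbb E|s|^2\le7h^2d+16h^4G^2 .$$

Lipschitz continuity alone gives $\mathrm{KL}(\rho_s\|\rho_0)\le h|s|^2$, which is of order $h^3d$. Summed over about $1/h$ iterations, this would give $\sqrt d/\epsilon$ simulations.

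To improve on this, we use Lipschitz continuity only for the drift $hb$. We treat the centered part $h\xi$ through smoothness that the assumptions already imply. Chen, Sun and Yin [19] use such a split for the solution map of a bilevel problem. Here the smooth map is $\nabla F_{h/2}$, and the estimate must also tolerate a change in the law of $\xi$.

**Lemma 3 (Centered translations act at second order).** *Let $\mu$ be a $3h^2$-subgaussian law. For every law $\mu'$ and every $v\in\mathbb R^d$,*

$$\Big|\int\nabla F_{h/2}(v+r)\,\mu'(dr)-\nabla F_{h/2}(v)\Big|^2\le4h\,\mathrm{KL}(\mu'\|\mu)+168h^3d .$$

We apply this to the transition from one center to the next.

**Lemma 4 (Error of one iteration).** *Let $\hat k$ and $k_0$ be the laws of the next center, given $c$, under SAS and under the ideal chain. Then*

$$\mathrm{KL}(\hat k\|k_0)\le200h^4d+40h^5G^2 .$$

The chain rule for relative entropy now gives a total error of order $\kappa\Lambda h^3D$, which proves Theorem 1.

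## 3 Refinements for Concentrated Models and High Accuracy

### 3.1 Models with a transport inequality

A law $\rho$ satisfies $\mathrm T(\sigma^2)$ if $W_2^2(\mu,\rho)\le2\sigma^2\,\mathrm{KL}(\mu\|\rho)$ for all $\mu$. The next assumption is stated in normalized units; one may enlarge $L$ to meet it.

**Assumption 4 (Transport inequality).** Every $p_\theta$ satisfies $\mathrm T(1)$. Also, $V$ is $C^3$ and $\|\nabla^3V(\theta)[u]\|_F\le|u|$ for all $\theta,u$.

The condition on $V$ covers Gaussian priors and product priors with bounded third derivatives. The corresponding bound on $\nabla^3A$ follows from the transport inequality.

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. Under Assumptions 1–4, choose $h=a(\epsilon^2/(\kappa D\Lambda))^{1/4}$ and $N=\lceil\kappa\Lambda/h\rceil$. Then Algorithm 1 has total variation error at most $\epsilon$ and uses*

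$$O\big((\kappa\Lambda)^{5/4}D^{1/4}\epsilon^{-1/2}\big)$$

*simulations.*

### 3.2 High-accuracy sampling

When $|s|$ is small, the translation can be removed by rejection. We use the identity $\mathbb E_{p_\theta}e^{\langle s,x\rangle}=e^{A(\theta+s)-A(\theta)}$, which also underlies the exchange algorithm. Set

$$\ell=10\Lambda,\qquad r=(24\ell)^{-1/2},\qquad h=\frac1{30\sqrt{D\ell}},\qquad N=\Big\lceil\frac{\kappa\Lambda}h\Big\rceil .$$

> **Algorithm 2 (SAS with rejection).** For $k=1,\dots,N$, draw $c\sim N(\theta^{k-1},hI)$. Repeat the following trial until it accepts, at most $\lceil20\ell\rceil$ times.
>
> 1. Run Steps 1–4 of Algorithm 1 twice, independently, obtaining $(\theta,s)$ and $(\theta',s')$.
> 2. Simulate $x\sim p_\theta$ and $x'\sim p_{\theta'}$, and set $W=V(\theta+s)-V(\theta)+\langle s,\,x-x'-\nabla V(\theta')\rangle$.
> 3. If $|s|,|s'|\le r$, accept $\theta^k=\theta$ with probability $\min\{1,e^{W-1}\}$.
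>
> If no trial accepts, set $\theta^k=c$.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 has total variation error at most $\epsilon$ and uses $O(\kappa\sqrt D\,\Lambda^{5/2})$ simulations.*

## 4 Applications to Ising and Truncated Gaussian Models

Both examples use the original units, one observation and the prior $N(0,I)$. Then $F$ is 1-strongly convex, and Proposition 2 supplies the initialization.

**Ising models with unknown fields.** Let $p_\theta(x)\propto\exp(\frac12x^\top Jx+\langle\theta,x\rangle)$ on $\{-1,1\}^d$, where $0\preceq J\preceq(1-\gamma)I$ and $\gamma>0$ is fixed. For every $\theta$, the Poincaré inequality of [20] states that

$$\gamma\,\mathrm{Var}(f)\le\sum_i\mathbb E\,\mathrm{Var}(f\mid x_{-i}).$$

Taking $f$ linear gives $\mathrm{Cov}_{p_\theta}(x)\preceq I/\gamma$, so $\kappa\le2/\gamma$. Glauber dynamics reaches error $\delta$ in $O(\gamma^{-1}d\log(d/\delta))$ single-site updates [21]. By Theorems 1 and 3, a posterior draw therefore costs

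$$\widetilde O\big(\min\{d^{4/3}\epsilon^{-2/3},\ d^{3/2}\}\big)$$

single-site updates. A method that uses $d$ such simulations costs $\widetilde O(d^2)$.

**Truncated Gaussians.** Let $p_\theta$ be $N(\theta,I)$ conditioned on a convex set with nonempty interior. This law is 1-strongly log-concave, so Assumption 4 holds with $\kappa=2$. By Theorem 2, $\widetilde O(d^{1/4}\epsilon^{-1/2})$ simulations suffice. The sampler needs no description of the set beyond the simulator.

**Scope of the results.** We do not prove that the exponents $1/3$, $1/4$ and $1/2$ are optimal. Assumption 1 is global in $\theta$, which excludes families that contain a phase transition, such as Ising models with unrestricted unknown couplings. For a general prior, Step 2 also has a computational cost that the simulation count does not include.

## Appendix A. Proofs for bounded Fisher information

### A.1 Auxiliary lemmas

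We use the following standard facts.

**(F1)** Let $\rho\propto e^{-U}$, where $U$ is $\lambda$-strongly convex with minimizer $\theta_*$. Then [22]

$$\mathrm{KL}(\mu\|\rho)\le\frac{\mathrm{FI}(\mu\|\rho)}{2\lambda},\qquad W_2^2(\mu,\rho)\le\frac2\lambda\mathrm{KL}(\mu\|\rho),\qquad \mathbb E_\rho|\theta-\theta_*|^2\le\frac d\lambda .$$

Moreover, $f-\mathbb E_\rho f$ is $\lambda^{-1}$-subgaussian for every 1-Lipschitz $f$. We apply this to $R_t(v)$ with $\lambda=1/(2t)$, and to $\rho_s$ and the law in Step 2 with $\lambda=1/(2h)$.

**(F2)** The Donsker–Varadhan inequality: $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\rho)+\log\mathbb E_\rho e^f$.

**(F3)** If $r$ is $\sigma^2$-subgaussian, then $\mathbb E|r|^2\le\sigma^2d$, and $\mathbb Ee^{\lambda|r|^2}\le e^{2\lambda\sigma^2d}$ for $0\le\lambda\sigma^2\le1/4$. Indeed, with $g\sim N(0,I)$,

$$\mathbb Ee^{\lambda|r|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle g,r\rangle}\le(1-2\lambda\sigma^2)^{-d/2}.$$

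**(F4)** Under $p_\theta$, the vector $x-\nabla A(\theta)$ is 1-subgaussian. Its log moment generating function is $A(\theta+u)-A(\theta)-\langle u,\nabla A(\theta)\rangle\le|u|^2/2$.

**(F5)** Mutual information satisfies $I(X;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid X)\|\rho)$ for every fixed law $\rho$.

**(F6)** Under Assumption 2, the ideal chain satisfies [15]

$$\mathrm{KL}(\mathrm{law}(\theta^N)\|\pi)\le(1+\alpha h)^{-2N}\,\mathrm{KL}(\mathrm{law}(\theta^0)\|\pi).$$

**Lemma 5.** *For $t\le1/2$, we have $\nabla F_t(v)=\mathbb E_{R_t(v)}\nabla F$ and $\|\nabla^2F_t(v)\|\le2$.*

*Proof.* Differentiating $e^{-F_t(v)}=\int\varphi_t(u)e^{-F(v+u)}du$ gives the identity. Differentiating the identity, using (3), gives

$$\nabla^2F_t(v)=t^{-1}\,\mathrm{Cov}_{R_t(v)}(\nabla F(\theta),\theta).$$

By (F1), every unit projection of $\nabla F(\theta)$ or of $\theta$ has variance at most $2t$. Cauchy–Schwarz finishes the proof. ∎

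**Lemma 6.** *Under Assumptions 1–3, let $h\le1/20$ and $N\ge\kappa\Lambda/h$. The ideal chain satisfies*

$$\mathrm{TV}(\mathrm{law}(\theta^N),\pi)\le\epsilon/2,\qquad \mathbb Ee^{|\nabla F(c^k)|^2/8}\le e^{2D}\quad\text{for all }k.$$

*Proof.* The initial relative entropy is at most $D$. By (F6), the final one is at most $De^{-\alpha hN}\le\epsilon^2/2$. Pinsker's inequality gives the first claim.

Smoothness of $F$ gives

$$e^{\langle u,\nabla F(\theta)\rangle-F(\theta)}\le e^{|u|^2/2-F(\theta-u)}.$$

Integrating over $\theta$ shows that $\nabla F$ is 1-subgaussian under $\pi$. For $c=\theta+\sqrt h\,z$, we have $|\nabla F(c)|^2\le2|\nabla F(\theta)|^2+2h|z|^2$. If $\theta\sim\pi$, then (F3) gives $\mathbb Ee^{|\nabla F(c)|^2/8}\le e^d$.

The ideal chain preserves $\pi$, so the law of every $\theta^k$ has density at most $e^D$ with respect to $\pi$. The second claim follows because $d\le D$. ∎

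### A.2 Proof of Lemma 1

Given $x_0$, the density of $(\tilde\theta,x_1)$ with respect to $d\tilde\theta\,\nu(dx_1)$ is proportional to

$$\exp\Big(-V(\tilde\theta)-\langle x_0,\tilde\theta\rangle-\frac{|\tilde\theta-c|^2}{2h}+\langle\tilde\theta,x_1\rangle-A(\tilde\theta)\Big).$$

Complete the square. As a function of $\tilde\theta$, this is proportional to

$$\exp\big(-F(\tilde\theta)-|\tilde\theta-c-s|^2/(2h)\big).$$

Substituting $\tilde\theta=\theta+s$ gives (4). ∎

The gradients of $\log\rho_s$ and $\log\rho_0$ differ by at most $|s|$. Hence (F1) gives

$$\mathrm{KL}(\rho_s\|\rho_0)\le h|s|^2.\tag{5}$$

### A.3 Proof of Lemma 2

Let $m=\mathbb E[\nabla A(\tilde\theta)\mid x_0]$ and $b=m-\nabla A(c)$. Then $\xi=x_1-x_0-b$ is a function of $(x_0,x_1)$, and

$$\xi=\big(x_1-\nabla A(\tilde\theta)\big)+\big(\nabla A(\tilde\theta)-m\big)-\big(x_0-\nabla A(c)\big).$$

By (F4), the first term is 1-subgaussian given $(x_0,\tilde\theta)$. By (F1), the second is $2h$-subgaussian given $x_0$. By (F4), the third is 1-subgaussian. Successive conditioning shows that $\xi$ is $(2+2h)$-subgaussian, and $2+2h\le3$.

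The potential in Step 2 is $1/(2h)$-strongly convex and has gradient $\nabla V(c)+x_0$ at $c$. Its minimizer is therefore within $2h|\nabla V(c)+x_0|$ of $c$. Also, $\mathbb E|\nabla V(c)+x_0|^2\le G^2+d$. By Jensen's inequality and (F1),

$$\mathbb E|b|^2\le\mathbb E|\tilde\theta-c|^2\le8h^2(G^2+d)+4hd\le5hd+8h^2G^2 .$$

Finally, $\mathbb E|s|^2\le2h^2(3d+\mathbb E|b|^2)\le7h^2d+16h^4G^2$. ∎

### A.4 Proof of Lemma 3

We may assume $\mathrm{KL}(\mu'\|\mu)<\infty$. Put $t=h/2$ and

$$R=R_t(v),\qquad Q=\int R_t(v+r)\,\mu(dr),\qquad Q'=\int R_t(v+r)\,\mu'(dr).$$

By Lemma 5 and (F1), the quantity to be bounded satisfies

$$|\mathbb E_{Q'}\nabla F-\mathbb E_R\nabla F|^2\le W_2^2(Q',R)\le2h\,\mathrm{KL}(Q'\|R).\tag{6}$$

By (F2) and data processing,

$$\mathrm{KL}(Q'\|R)=\mathrm{KL}(Q'\|Q)+\mathbb E_{Q'}\log\frac QR\le2\,\mathrm{KL}(\mu'\|\mu)+\log\int\frac{Q^2}R .\tag{7}$$

We bound the last integral by the second-moment method for mixtures [23]. Let $r,r'$ be independent draws from $\mu$. The identity

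$$\frac{\varphi_t(u-r)\varphi_t(u-r')}{\varphi_t(u)}=e^{\langle r,r'\rangle/t}\varphi_t(u-r-r')$$

and (3) give

$$\int\frac{Q^2}R=\mathbb E\exp\Big(\frac{2\langle r,r'\rangle}h+F_t(v+r)+F_t(v+r')-F_t(v)-F_t(v+r+r')\Big).$$

By Lemma 5, the four terms involving $F_t$ sum to at most $2|r||r'|\le|r|^2+|r'|^2$. Apply Cauchy–Schwarz, and then subgaussianity of $r'$:

$$\int\frac{Q^2}R\le\big(\mathbb Ee^{4\langle r,r'\rangle/h}\big)^{1/2}\,\mathbb Ee^{2|r|^2}\le\big(\mathbb Ee^{24|r|^2}\big)^{1/2}\,\mathbb Ee^{2|r|^2}.$$

Since $72h^2\le1/4$, (F3) bounds the right side by $e^{72h^2d+12h^2d}=e^{84h^2d}$. Substituting into (7) and (6) proves the lemma. ∎

### A.5 Proof of Lemma 4

Let $c^+=\theta+\sqrt h\,z$ be the next center, and write $v(w)=(w+c)/2$. By Lemma 1, the density of $c^+$ given $(x_0,x_1)$ is

$$\begin{aligned}k_s(w)&=\int\varphi_h(w+s-u)\,\varphi_h(u-c-s)\,e^{F_h(c+s)-F(u)}\,du\\&=\varphi_{2h}(w-c)\exp\big(F_h(c+s)-F_{h/2}(v(w)+s)\big).\end{aligned}\tag{8}$$

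Thus $\hat k=\mathbb Ek_s$, and $s=0$ gives the ideal density.

By Lemma 5, the Hessian of $-\log k_0$ is at least $(\frac1{2h}-\frac12)I\succeq\frac1{4h}I$. Hence (F1) gives

$$\mathrm{KL}(\,\cdot\,\|k_0)\le2h\,\mathrm{FI}(\,\cdot\,\|k_0).\tag{9}$$

Lemma 5 also gives $|\nabla\log(k_s/k_0)|\le|s|$. By data processing, (F5) and (9),

$$I(\xi;c^+)\le I\big((x_0,x_1);c^+\big)\le\mathbb E\,\mathrm{KL}(k_s\|k_0)\le2h\,\mathbb E|s|^2.\tag{10}$$

The densities $k_s=\rho_s*\varphi_h$ have uniformly bounded gradients, so we may differentiate their mixture. By (8), $\nabla\log(\hat k/k_0)(w)=-\frac12B(w)$, where

$$B(w)=\mathbb E\big[\nabla F_{h/2}(v(w)+s)\mid c^+=w\big]-\nabla F_{h/2}(v(w)).$$

Let $\mu$ be the law of $h\xi$, and let $\mu_w$ be its law given $c^+=w$. Replacing $s$ by $h\xi$ changes the integrand by at most $2h|b|$. Lemma 3, with $v=v(w)$ and $\mu'=\mu_w$, then gives

$$|B(w)|^2\le8h^2\,\mathbb E\big[|b|^2\mid c^+=w\big]+8h\,\mathrm{KL}(\mu_w\|\mu)+336h^3d .$$

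The average of $\mathrm{KL}(\mu_w\|\mu)$ over $w\sim\hat k$ is $I(\xi;c^+)$. By (9) and (10),

$$\mathrm{KL}(\hat k\|k_0)\le\frac h2\,\mathbb E|B(c^+)|^2\le4h^3\,\mathbb E|b|^2+8h^3\,\mathbb E|s|^2+168h^4d .$$

Lemma 2 and $h\le1/20$ complete the proof. ∎

### A.6 Proof of Theorem 1

Take $a\le1/20$. Let $K_k$ be the relative entropy of the law of $(c^1,\dots,c^k)$ under SAS with respect to its law under the ideal chain. Then $K_1=0$. By (F2) and Lemma 6,

$$\mathbb E_{\rm SAS}|\nabla F(c^k)|^2\le8(K_k+2D)\le24D\qquad\text{whenever }K_k\le1.\tag{11}$$

Whenever $K_k\le1$, the chain rule and Lemma 4 give $K_{k+1}\le K_k+Ch^4D$ for an absolute constant $C$. Since $N\le2\kappa\Lambda/h$, we have $Nh^4D\le2a^3\epsilon^2$. For small $a$, induction therefore gives

$$K_k\le2Ca^3\epsilon^2\le1\qquad(k\le N).$$

It remains to pass from $c^N$ to $\theta^N$. By convexity of relative entropy, (5), Lemma 2 and (11), this step adds at most

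$$h\,\mathbb E|s|^2\lesssim h^3D\le a^3\epsilon^2.$$

For small $a$, the total relative entropy is at most $\epsilon^2/2$. By Pinsker's inequality, the outputs of SAS and of the ideal chain are within total variation $\epsilon/2$. Lemma 6 finishes the proof. ∎

## Appendix B. Proofs under the transport inequality

Assumption 4 holds throughout this appendix. We use the fact that $\mathrm T(\sigma^2)$ implies the Poincaré inequality $\mathrm{Var}(f)\le\sigma^2\,\mathbb E|\nabla f|^2$ [24].

### B.1 Auxiliary lemmas

**Lemma 7.** *Let $H$ be $\nabla A$ or $\nabla F$. If the law of $r$ satisfies $\mathrm T(\sigma^2)$, then for every $v$,*

$$|\mathbb EH(v+r)-H(v)|\le|\mathbb Er|+\tfrac32\sigma^2\sqrt d .$$

*Proof.* Let $|u|=1$, let $M$ be symmetric, and put $\bar x=x-\nabla A(\theta)$ with $x\sim p_\theta$. The Poincaré inequality gives

$$\langle\nabla^3A(\theta)[u],M\rangle=\mathrm{Cov}\big(\langle u,\bar x\rangle,\bar x^\top M\bar x\big)\le\big(4\,\mathbb E|M\bar x|^2\big)^{1/2}\le2\|M\|_F .$$

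Hence $f=\langle u,H\rangle$ satisfies $\|\nabla^2f\|_F\le3$.

Since $H$ is 1-Lipschitz, it suffices to treat centered $r$. For $0\le\tau\le1$, Cauchy–Schwarz and the Poincaré inequality give

$$\frac d{d\tau}\mathbb Ef(v+\tau r)=\sum_i\mathrm{Cov}\big(r_i,\partial_if(v+\tau r)\big)\le(\sigma^2d)^{1/2}(9\sigma^2\tau^2)^{1/2}.$$

Integrate over $\tau$ and maximize over $u$. ∎

**Lemma 8.** *Given $c$, the law of $\tilde\theta$ satisfies $\mathrm T(3h)$, and the law of $s$ satisfies $\mathrm T(3h^2)$.*

*Proof.* We use sequential coupling, as in [25]. By (F1), the law in Step 2 is $2h$-Lipschitz in $x_0$ for $W_2$. By Assumption 4,

$$W_2^2(p_{\theta'},p_\theta)\le2\,\mathrm{KL}(p_{\theta'}\|p_\theta)\le|\theta-\theta'|^2.$$

Consider any other law for the triple $(x_0,\tilde\theta,x_1)$. Write its relative entropy as $K=K_0+K_1+K_2$ by the chain rule. Couple the three coordinates in order, using optimal couplings of the conditional laws. Their $L^2$ distances $\delta_0,\delta_1,\delta_2$ satisfy

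$$\delta_0\le\sqrt{2K_0},\qquad\delta_1\le\sqrt{4hK_1}+2h\delta_0,\qquad\delta_2\le\sqrt{2K_2}+\delta_1 .$$

By Cauchy–Schwarz,

$$\delta_1^2\le2(2h+4h^2)K\le6hK,\qquad(\delta_0+\delta_2)^2\le2\big((1+2h)^2+2h+1\big)K\le6K.$$

A change of density for $\tilde\theta$, or for $s=h(x_1-x_0)$, lifts to a change of density for the triple with the same relative entropy. Both claims follow. ∎

### B.2 Proof of Theorem 2

Fix $c$. Integration by parts in Step 2 gives

$$\mathbb E\tilde\theta-c=-h\big(\mathbb E\nabla V(\tilde\theta)+\nabla A(c)\big).$$

By Lemma 2, $|\mathbb E\tilde\theta-c|\le hG+h\,\mathbb E|\tilde\theta-c|\lesssim h(G+\sqrt d)$. Lemmas 7 and 8 then give

$$|\mathbb Es|=h\,|\mathbb E\nabla A(\tilde\theta)-\nabla A(c)|\lesssim h^2(G+\sqrt d).\tag{12}$$

Let $q=\mathbb E\rho_s$ be the density of $\theta$. Let $\mu$ be the law of $s$, and let $\mu_\theta$ be its law given $\theta$. The Hessians of $-\log\rho_s$ lie between $I/(2h)$ and $2I/h$, so the densities $\rho_s$ have uniformly bounded gradients. Differentiating the mixture gives

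$$\nabla\log\frac q{\rho_0}(\theta)=\nabla F(\theta)-\int\nabla F(\theta+s)\,\mu_\theta(ds).$$

Replace $\mu_\theta$ by $\mu$, and apply Lemmas 7 and 8:

$$\Big|\nabla\log\frac q{\rho_0}(\theta)\Big|\le W_2(\mu_\theta,\mu)+|\mathbb Es|+\tfrac92h^2\sqrt d .$$

By Lemma 8, (F5) and (5),

$$\mathbb EW_2^2(\mu_\theta,\mu)\le6h^2I(s;\theta)\le6h^3\,\mathbb E|s|^2.$$

Together with (12), Lemma 2 and (F1), this gives

$$\mathrm{KL}(q\|\rho_0)\le h\,\mathrm{FI}(q\|\rho_0)\lesssim h^5(d+G^2).$$

By data processing, the same bound holds for the next center. Repeat the induction of Section A.6 with this bound at every step, including the last. The total relative entropy is at most a constant times $Nh^5D\le2a^4\epsilon^2$. For small $a$, Pinsker's inequality and Lemma 6 finish the proof. ∎

## Appendix C. Proof of Theorem 3

Put $\delta=e^{-\ell}$. Since $\Lambda>2$, we have $\ell>20$.

**Law of an accepted proposal.** Fix $c$, and condition on values $s,s'$ of norm at most $r$. By Lemma 1, $\theta\sim\rho_s$ and $\theta'\sim\rho_{s'}$ are independent. For bounded $f$, integrating over $x$ gives

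$$\mathbb E\big[e^{W-1}f(\theta)\big]=\mathbb E\big[e^{F(\theta+s)-F(\theta)}f(\theta)\big]\;\mathbb Ee^{-1-\langle s,x'+\nabla V(\theta')\rangle}=Z\,\mathbb E_{\rho_0}f,\tag{13}$$

where $Z=\mathbb Ee^{W-1}$. The last equality uses (4).

To control the truncation at 1, write

$$\begin{aligned}W={}&\langle s,x-\nabla A(\theta)\rangle-\langle s,x'-\nabla A(\theta')\rangle+\langle s,\nabla F(\theta)-\nabla F(\theta')\rangle\\&+\big[V(\theta+s)-V(\theta)-\langle s,\nabla V(\theta)\rangle\big].\end{aligned}$$

The bracket has absolute value at most $r^2/2$. By (F1), $W_2(\rho_s,\rho_{s'})\le2h|s-s'|$. So the mean of the third term has absolute value at most $4hr^2\le r^2/2$.

By (F1) and (F4), it follows that $W=S+E$, where $S$ is $3r^2$-subgaussian and $|E|\le r^2\le1/2$. Jensen's inequality gives $Z\ge e^{-3/2}>1/5$. With $\lambda=1/(6r^2)\ge1$,

$$\mathbb E\big(e^{W-1}-1\big)_+\le\mathbb Ee^{\lambda(W-1)}\le e^{-\lambda/2+3r^2\lambda^2/2}=e^{-1/(24r^2)}=\delta .$$

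By (13), the subprobability law of an accepted proposal is thus $Z\rho_0$ minus a nonnegative measure of mass at most $\delta$. This description persists, with $Z$ replaced by its average, when we condition only on the event $\{|s|,|s'|\le r\}$. It has two consequences:

- An accepted proposal is within total variation $5\delta$ of $\rho_0$.
- Given that event, a trial accepts with probability at least $1/5-\delta\ge1/10$.

**Number of trials.** Call $c$ *good* if $G^2\le16D+8\ell$. For good $c$, Lemma 2 gives

$$\mathbb E|s|^2\le\frac1\ell\Big(\frac7{30^2}+\frac{384}{30^4}\Big)\le\frac1{96\ell}=\frac{r^2}4 .$$

By Markov's inequality, $|s|,|s'|\le r$ with probability at least $1/2$. Each trial therefore accepts with probability at least $1/20$, and all trials fail with probability at most $\delta$. At a good center, the law of $\theta^k$ is within total variation $6\delta$ of $R_h(c)$.

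**Comparison with the ideal chain.** By Lemma 6 and Markov's inequality, each ideal center is good with probability at least $1-\delta$. Couple the two chains maximally until they first differ. Since $N\le60\kappa\Lambda\sqrt{D\ell}$ and $\kappa\sqrt D\le\epsilon e^\Lambda$, the probability that they ever differ is at most

$$7N\delta\le420\,\ell^{3/2}e^{\Lambda-\ell}\,\epsilon\le\epsilon/2 .$$

Lemma 6 gives the error bound. Each trial uses six simulations, so the total is at most $6\lceil20\ell\rceil N=O(\kappa\sqrt D\,\Lambda^{5/2})$. ∎

## Appendix D. Proofs of the propositions

### D.1 Proof of Proposition 1

Here $\pi=N(0,I)$. Let $\theta\sim\pi$, put $u=\theta'-\theta$, and write $x=\theta'+g$ with $g\sim N(0,I)$. The acceptance ratio equals

$$M\,e^{-\langle u,g\rangle-|u|^2/2},\qquad M=\frac{\pi(\theta')q(\theta',\theta)}{\pi(\theta)q(\theta,\theta')}.$$

Use $\min\{1,t\}\le\sqrt t$ and integrate over $g$. Given $(\theta,\theta')$, the acceptance probability is at most $\sqrt M\,e^{-|u|^2/8}$.

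Since $\mathbb E\sqrt M\le1$ and $|u|^2e^{-|u|^2/8}\le8/e<3$, the expected squared jump is at most 3. The Dirichlet forms of the $d$ coordinate functions therefore sum to at most $3/2$. Each coordinate has variance 1, so the gap is at most $3/(2d)$. ∎

### D.2 Proof of Proposition 2

Run $J=\lceil\kappa\log(2+\Delta)\rceil$ gradient steps with stepsize 1, estimating each gradient from $n=\lceil\kappa\rceil$ simulations:

$$u_{j+1}=u_j-\nabla F(u_j)-\zeta_j.$$

By (F4), $\zeta_j$ is conditionally $1/n$-subgaussian. Put $\Delta_j=F(u_j)-\min F$. Smoothness and strong convexity give

$$\Delta_{j+1}\le\Delta_j-\tfrac12|\nabla F(u_j)|^2+\tfrac12|\zeta_j|^2\le(1-\alpha)\Delta_j+\tfrac12|\zeta_j|^2 .$$

Thus $\Delta_J\le1+\kappa S/2$, where $S=\sum_{j<J}\alpha(1-\alpha)^{J-1-j}|\zeta_j|^2$. The weights sum to at most 1, so Jensen's inequality and (F3) give $\mathbb Ee^{nS/4}\le e^{d/2}$. With probability at least $1-\epsilon$,

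$$\Delta_J\le1+d+2\log(1/\epsilon).\tag{14}$$

Draw $\theta^0\sim N(u_J,I/2)$. Smoothness and $|\nabla F(u_J)|^2\le2\Delta_J$ give

$$F(\theta)-\min F\le2\Delta_J+|\theta-u_J|^2.$$

Strong convexity gives

$$\int e^{\min F-F(\theta)}d\theta\le(2\kappa)^{d/2}\int e^{-|u|^2}du.$$

Given $u_J$, the density of $\theta^0$ with respect to $\pi$ is therefore at most $e^{2\Delta_J}(2\kappa)^{d/2}$. Conditioning on (14) changes the law of $\theta^0$ by at most $\epsilon$ in total variation, and gives the stated $D$. ∎
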